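# Sticky Datalog± without Selection Functions: Query Answering under Finite Join Height and Finite Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milani and Bertossi showed that conjunctive queries can be answered over a Datalog± program whose chase is sticky outside a set of finite positions, provided that a computable selection function or an oracle supplies those positions. We remove this proviso. For single-head existential rules, we give an algorithm that reads only the program and the query, is correct whenever it halts, and halts on every program with the generalized stickiness property of the chase (*GSCh*). No computable selection function captures this class. The algorithm also halts on the strictly larger class of programs of *finite join height*, in which infinitely many nulls may be joined and then forgotten. For fixed rules and query, it takes polynomial time when the join height is bounded, and it retains the earlier polynomial-time guarantee for all selection functions at once. A second algorithm, for which we give no complexity bound, answers queries whenever the forgotten nulls and their subterms span a part of the Skolem chase of finite treewidth. This covers both *GSCh* and all programs whose Skolem chase has finite treewidth.

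## 1 Introduction

In ontology-based data access, a query is evaluated against a database together with rules that describe how the data can be completed. In Datalog±, rule heads may contain existential variables. The completion is computed by the *chase*, which invents nulls for these variables and may never end. Conjunctive query answering (QA) is undecidable in general, so the rules have to be restricted.

Two restrictions are prominent. One bounds the treewidth of the chase, as guarded rules do [4,5]. The other is *stickiness* [3]: a value that has taken part in a join must stay in all atoms derived from that join.

Milani and Bertossi [1] exempt from stickiness the joins made at *finite positions*, which hold finitely many values in the chase. This gives the class *GSCh*. Finite positions cannot be computed, so their algorithm relies on a *selection function* $\mathcal S$ that returns some of them, and applies to a subclass $\mathit{SCh}(\mathcal S)$. Their main theorem [1, Theorem 1] says that the algorithm terminates with the correct answers when $\mathcal S$ is computable. The extended version [2] reaches all of *GSCh* only by calling an oracle. Trying all sets of positions in parallel does not replace the oracle, since after a negative answer one cannot tell whether a run that is still going will find a match.

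Finiteness of positions is also more than QA needs.

**Example 1.** Let the database contain $r(a,b)$ and a directed graph, given by *node* and *edge*, with a path of length two. The rules are:

$$\begin{aligned}
r(X,Y)&\to\exists Z\ r(Y,Z), &&(1)\\
r(X,Y),\ \mathit{node}(C)&\to\exists W\ s(Y,C,W), &&(2)\\
s(Y,C,W),\ \mathit{edge}(C,C'),\ s(Y',C',W')&\to t(W,W'), &&(3)\\
t(W,W'),\ t(W',W'')&\to t(W,W''). &&(4)
\end{aligned}$$

Rule (4) joins and forgets infinitely many nulls, so the program is not in *GSCh*. Its chase contains an infinite complete bipartite graph, so it has infinite treewidth. However, no joined null is built from another joined null. ■

We study derivations instead of positions. The *join height* of a program is the supremum of the lengths of chains of nulls that are joined within one derivation, each null being built from the previous one. For programs with single-head rules and no constraints, we obtain the following.

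**(A)** One algorithm, using no selection function, answers queries over every program of finite join height (Theorem 1). These programs form a class *FJH* that properly contains *GSCh*.

**(B)** For fixed rules and query, the algorithm is polynomial in the data when the join height is bounded. On $\mathit{SCh}(\mathcal S)$ it is polynomial in the data and the number of values at the selected positions, even if $\mathcal S$ is not computable (Theorem 2).

**(C)** QA is decidable on a still larger class, *TSCh*, where the finite set of exempt values is replaced by a subterm-closed set of finite treewidth (Theorem 3). The algorithm is given neither this set nor any bound.

Both algorithms are correct on every input on which they halt. They do not decide membership in the classes. We therefore also give two syntactic subclasses, the *cycle-sticky* and the *sticky-guarded* programs. Figure 1 shows the inclusions.

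$$\begin{array}{ccccccc}
\mathit{SCh}(\mathcal S)&\subseteq&\mathit{GSCh}&\subsetneq&\mathit{FJH}&\subsetneq&\mathit{TSCh}\\[2pt]
&&&&\cup&&\cup\\[2pt]
&&&&\text{cycle-sticky}&&\text{sticky-guarded;}\\
&&&&&&\text{finite-treewidth Skolem chase}
\end{array}$$

*Fig. 1. Semantic and syntactic program classes. Each class in the lower row is contained in the one above it.*

Several ingredients come from earlier work. The use of stickiness to limit the nulls whose identity matters is from [3], and treating some nulls as constants is from [8,1]. Cutting terms at a fixed depth goes back to [15], and refining an abstraction from a counterexample to [16]. Critical databases are from [6]. Result (C) uses Courcelle's theorem as one of two semi-decision procedures, as in [4,5,11]. Our new step is a test by which an abstraction of the chase certifies that it is complete.

Section 2 fixes notation. Sections 3 and 4 introduce the semantic classes, and Section 5 the syntactic ones. Sections 6 and 7 present the algorithms. Appendix A contains all proofs, and Appendix B discusses other classes.

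## 2 Preliminaries

A *rule* has the form $B_1,\dots,B_r\to\exists\bar Z\,H$, with $r\ge1$ and a single head atom. Rules may contain constants. Variables of different rules are regarded as different. The *frontier* of a rule consists of the body variables that occur in its head. A *join variable* is one that occurs at least twice in the body.

A *program* $\mathcal P=(\mathcal P^r,D)$ consists of a finite set of rules and a finite database. We write $\mathit{Const}$ for the constants of the program and the query, and assume that there is at least one. Throughout:

- $w\ge1$ bounds the arities of the predicates;
- $k\ge1$ and $v$ bound the numbers of atoms and variables in a rule body;
- $e$ is the number of existential variables.

The set $\mathit{ans}(\mathcal Q,\mathcal P)$ contains the tuples of constants that satisfy the conjunctive query (CQ) $\mathcal Q$ in all models of $\mathcal P$. Trying each tuple reduces QA to Boolean CQs. For a Boolean $\mathcal Q$, let $\mathcal P_{\mathcal Q}$ be $\mathcal P$ with the additional rule $\mathcal Q\to\mathit{goal}$, where *goal* is a new nullary predicate.

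**The Skolem chase.** We split each rule $\sigma$ that has existential variables into

$$\mathit{body}(\sigma)\to b_\sigma(\bar X)\qquad\text{and}\qquad b_\sigma(\bar X)\to \mathit{head}(\sigma)[f_Z(\bar X)/Z].$$

Here $\bar X$ lists the frontier without repetition, $b_\sigma$ is a new predicate, and each existential variable $Z$ has its own Skolem symbol $f_Z$. Rules of the second kind are *generating rules*. All others are *Datalog rules*. We say that the *$b$-atom* $b_\sigma(\bar t)$ *creates* the terms $f_Z(\bar t)$.

Ground terms other than constants are *nulls*. We write $u<u'$ if $u$ is a proper subterm of $u'$, and $\mathit{sub}(V)$ for the set of subterms of members of $V$. The *Skolem chase* $\mathit{ch}(\mathcal P)$ is the closure of $D$ under the split rules. A Boolean $\mathcal Q$ is entailed by $\mathcal P$ iff $\mathit{goal}\in\mathit{ch}(\mathcal P_{\mathcal Q})$ [6].

A *derivation* $\delta$ is a finite tree of atoms. Its leaves are in $D$, and each inner node follows from its children by a specified ground instance of a split rule. The set $J(\delta)$ of *join values* contains the values of the join variables in these instances. If a null occurs in $\delta$, even as a subterm, then so does the $b$-atom that creates it.

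A derivation is *coherent* if nodes with the same atom have identical subtrees. The *stage* of an atom is the least height of its derivations. Fixing for each atom one way to obtain it from atoms of smaller stage shows that every atom of $\mathit{ch}(\mathcal P)$ has a coherent derivation.

**Selection functions.** The classes of [1] refer to the *oblivious chase* $O(\mathcal P)$. It performs one step, with fresh nulls, for every pair of an original rule and an assignment that satisfies its body. A position is *finite* if it holds finitely many values in $O(\mathcal P)$. A *selection function* $\mathcal S$ maps each program to a set of its finite positions.

A program is in $\mathit{SCh}(\mathcal S)$ if the following holds for all sequences of steps in which the atom produced by each step is a body atom of the next. If a join variable of the first step has no body occurrence at a position of $\mathcal S(\mathcal P)$, then its value appears in every atom produced by the sequence. As in [1, Appendices B and C], all steps count, including those that derive an atom again. Selecting all finite positions gives *GSCh*.

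## 3 Stickiness of the Chase and Lost Nulls

The computability assumption in [1] cannot be met by a better choice of $\mathcal S$.

**Proposition 1.** *No computable selection function $\mathcal S$ satisfies $\mathit{SCh}(\mathcal S)=\mathit{GSCh}$.*

We replace positions by the values that violate stickiness.

**Definition 1.** A null is *lost* if, for some derivation $\delta$, it belongs to $J(\delta)$ and is not an argument of the root of $\delta$. The set of lost nulls is $L(\mathcal P)$. ■

Every derivation has at most $w$ null join values that are not lost.

**Proposition 2.** *Let $\mathcal P\in\mathit{SCh}(\mathcal S)$. Let $N$ be the number of values at the positions of $\mathcal S(\mathcal P)$ in $O(\mathcal P)$, and let $c=|\mathit{Const}|$. Then*
$$|L(\mathcal P)|\le N\qquad\text{and}\qquad|\mathit{sub}(L(\mathcal P))|\le c+eN^2(c+N+w+1)^w.$$

The second bound matters because our algorithm stores lost nulls together with their subterms.

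## 4 Join Height and Program Classes

We measure the joins of a derivation relative to a set of exempt values. Section 7 has to guess this set, so we allow an abstract structure in its place.

A *base* $M$ is a countable set in which every constant $c$ denotes an element $c^M$, and every Skolem symbol $f$ denotes a partial function $f^M$. A term $u$ is *inner* if its value $u^M$ is defined, and *outer* otherwise. A term with an outer subterm is outer. The *profile* of an outer term $f(\bar t)$ is the set of values of its inner arguments.

A set $K$ of terms is *closed* if it contains $\mathit{Const}$, is closed under subterms, and all its nulls occur in $\mathit{ch}(\mathcal P)$. It is a base, with $f^K(\bar t)=f(\bar t)$ defined exactly when $f(\bar t)\in K$. Its inner terms are its members. The graph $G_K$ has vertex set $K$, and two terms are adjacent if they are arguments of a common atom of $\mathit{ch}(\mathcal P)$. A graph has *finite treewidth* if it has a tree decomposition whose bags have bounded finite size.

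**Definition 2.** The *height* $h_M(\delta)$ is the largest length of a chain $u_1<\dots<u_m$ of outer join values of $\delta$. The *breadth* $\mathit{br}_M(\delta)$ is the number of different profiles of outer join values of $\delta$. ■

Both measures are subadditive. If $\mu$ is either of them, $\delta$ has immediate subtrees $\delta_1,\dots,\delta_r$, and its last rule has $v'$ body variables, then

$$\mu(\delta)\le\mu(\delta_1)+\dots+\mu(\delta_r)+v'.\tag{5}$$

Indeed, $J(\delta)$ consists of the sets $J(\delta_i)$ and at most $v'$ further terms.

**Definition 3.** The *join height* of $\mathcal P$ is $\mathit{jh}(\mathcal P)=\sup_\delta h_{\mathit{Const}}(\delta)$. The class *FJH* contains the programs of finite join height.

The class *TSCh*, of programs whose chase is *sticky modulo treewidth*, contains the programs that have a closed set $K$ such that:

1. $G_K$ has finite treewidth;
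2. $\sup_\delta h_K(\delta)$ is finite;
3. $\sup_\delta \mathit{br}_K(\delta)$ is finite. ■

**Example 2.** (ex. 1 cont.) The only null join values have the form $f_W(y,c)$. None is a subterm of another, so the join height is 1. ■

**Proposition 3.** *(a) $\mathit{GSCh}\subsetneq\mathit{FJH}\subsetneq\mathit{TSCh}$.*

*(b) If $G_K$ has finite treewidth for $K=\mathit{Const}\cup\mathit{sub}(L(\mathcal P))$, then $\mathcal P\in\mathit{TSCh}$. This holds in particular if $\mathit{ch}(\mathcal P)$ has finite treewidth.*

The *critical database* $D^*$ contains all atoms over the original predicates that can be formed from the constants of $\mathcal P^r$ and one new constant.

**Proposition 4.** *For every $D$, $\mathit{jh}(\mathcal P^r,D)\le\mathit{jh}(\mathcal P^r,D^*)$.*

## 5 Cycle-Sticky and Sticky-Guarded Programs

We recall the marking procedure in the form used in [1]. First mark each body variable that is absent from the head of its rule. Then, whenever a marked variable occurs in a body at a position $\pi$, mark every body variable that occurs at $\pi$ in a head. Repeat until nothing changes.

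For an existential variable $Z$, let $T(Z)$ be the least set of positions with two properties [7]. It contains the head positions of $Z$, and it contains the head positions of every variable whose body positions all lie in $T(Z)$. We say that $Z$ *attacks* a body variable if all body positions of that variable lie in $T(Z)$ [8].

The *existential dependency graph* has an edge from $Z$ to $Z'$ if $Z$ attacks a frontier variable of the rule of $Z'$. We call $Z$ *risky* if it attacks a marked join variable. Let $E$ be the set of variables from which a risky variable is reachable, and let $E_\infty$ contain the members of $E$ that are reachable from a cycle. Paths of length zero are allowed in both cases.

**Definition 4.** A program is *cycle-sticky* if no risky variable lies on a cycle. It is *sticky-guarded* if each rule has a body atom containing all frontier variables that are attacked by members of $E_\infty$. ■

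Both conditions can be checked on the rules in polynomial time.

**Proposition 5.** *Cycle-sticky programs have join height at most $e+w$. Sticky-guarded programs belong to TSCh.*

Sticky programs have no risky variables, so they satisfy both conditions. Weakly frontier-guarded programs [5], which include the guarded ones, are sticky-guarded because an attacked variable occurs only at affected positions.

Joint-weakly-sticky programs [1] are cycle-sticky. Each of their marked join variables has a position outside $T(Z)$ for every $Z$ on a cycle, and the graph of [1] contains ours. Read literally, the definition in [1] treats a position as finite as soon as it avoids the targets of the variables *on* cycles. The position $t[1]$ of Example 1 shows that variables reachable from cycles must be excluded as well. Proposition 5 applies under either reading.

**Example 3.** Let $D=\{r(c,c'),\,p(c,c'),\,a(c)\}$, with the rules

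$$\begin{aligned}
r(X,Y)&\to\exists Z\ r(Y,Z), & p(X,Y),p(X',Y'),a(V)&\to q(Y,Y',V),\\
p(X,Y)&\to\exists Z'\ p(Y,Z'), & q(Y,Y',V),r(V,V')&\to q(Y',Y,V'),\\
r(X,Y),a(X)&\to a(Y), & q(Y,Y',V)&\to a(V).
\end{aligned}$$

Here $E=E_\infty=\{Z\}$, and $Z$ attacks at most one frontier variable in each rule. Hence the program is sticky-guarded. Propagating $a$ along $r$ joins arbitrarily long chains, so the join height is infinite. The predicate $q$ makes the nulls invented for $Z'$ an infinite clique, so the treewidth of the chase is infinite too. ■

## 6 A Chase-Based Algorithm without Selection Functions

Our algorithms run an *abstract chase*. Inner terms are represented exactly, outer join values receive names of bounded depth, and all remaining terms become wildcards. The abstract chase can also monitor $m$ chosen names and record which of them have been joined. We write $[m]=\{1,\dots,m\}$.

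**Definition 5.** Fix a base $M$, a set $W\subseteq M$, and integers $n,m\ge0$.

The *wildcards* are $*_0,\dots,*_m$. A *name* is an expression $f_U(s_1,\dots,s_r)$, where $f$ is an $r$-ary Skolem symbol, $U\subseteq[m]$, and each $s_j$ is an element of $W$, a wildcard or a name. We impose two restrictions:

- names are nested to depth at most $n$;
- the expression is excluded if all $s_j$ lie in $M$ and $f^M(\bar s)$ is defined.

The *profile* of a name is the set of its arguments that lie in $M$. A *symbol* is an element of $M$, a wildcard or a name.

Fix also names $z_1,\dots,z_m$, called *marks*. A symbol *shows* $i\in[m]$ if it is $z_i$ or $*_i$, or if it is a name with an argument that shows $i$. The marks are *nested* if, for each $i<m$, some argument of $z_{i+1}$ shows $i$.

An *item* is a pair $(p(\bar s),U)$ of an atom over symbols and a set $U\subseteq[m]$. Reading each constant $c$ as $c^M$, items are derived as follows.

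**(R1)** Derive $(A,\emptyset)$ for each $A\in D$.

**(R2)** Let $B_1,\dots,B_r\to H$ be a Datalog rule. Let $\theta$ assign symbols to its variables, with no wildcard assigned to a join variable. From $(\theta B_1,U_1),\dots,(\theta B_r,U_r)$ derive $(\theta H,U)$ for any
$$U\subseteq U_1\cup\dots\cup U_r\cup\{i: z_i=\theta X\text{ for a join variable }X\}.$$

**(R3)** Let $b_\sigma(\bar X)\to H$ be a generating rule. From $(b_\sigma(\bar s),U)$ derive $(H',U)$, where $H'$ is $H$ with $\bar s$ in place of $\bar X$ and a symbol $s$ in place of each $f(\bar X)$. If all $s_j$ lie in $M$ and $f^M(\bar s)$ is defined, then $s=f^M(\bar s)$. Otherwise $s$ may be $*_0$, or $*_i$ for an $i$ shown by some $s_j$, or $f_U(\bar s)$ if this is a name. ■

The wildcard $*_0$ stands for an unspecified outer term, and $*_i$ for one that contains the term named $z_i$. The subscript $U$ keeps apart nulls whose creation involved different monitored joins.

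**Example 4.** (ex. 1 cont.) Take $M=W=\mathit{Const}$, $n=1$ and $m=0$. The name $(f_W)_\emptyset(*_0,c)$ stands for one of the infinitely many nulls $f_W(y,c)$ with $y$ a null. Rule (4) can join on this name, and it does not matter which of those nulls is meant. ■

**Lemma 1.** *Let $\delta$ be a coherent derivation with $h_M(\delta)\le n$, whose outer join values have profiles contained in $W$. Let $u_1,\dots,u_m$ be outer join values of $\delta$. Then there are marks for which some item $(p(\bar s),[m])$ is derivable, where $p$ is the predicate at the root of $\delta$. Each $z_i$ has the profile of $u_i$, and the marks are nested if $u_1<\dots<u_m$.*

**Lemma 2.** *Let $M$ be a closed set $K$. For every derivable item $(p(\bar s),U)$ there is a derivation $\delta$ of an atom $p(\bar t)$ such that $t_j=s_j$ whenever $s_j\in K$. If $U=[m]$, then $\delta$ has outer join values $u_1,\dots,u_m$ with the profiles of $z_1,\dots,z_m$. They satisfy $u_1<\dots<u_m$ if the marks are nested.*

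For a finite closed $K$ there are finitely many items, so the abstract chase can be saturated. We use it with $M=W=K$ in two procedures.

- $\mathsf{Test}(K,\ell)$ takes $m=\ell+1$ and $n=k\ell+v$, and saturates the abstract chase for every nested sequence of marks. If an item with second component $[m]$ appears, it *fails* and returns the derivation and the chain given by Lemma 2. Otherwise it *passes*.
- $\mathsf{Eval}(K,\ell)$ takes $m=0$ and $n=k_{\mathcal Q}\ell+v_{\mathcal Q}$, where $\mathcal Q$ has $k_{\mathcal Q}$ atoms and $v_{\mathcal Q}$ variables. It returns the tuples $\bar c$ of constants for which $(\mathit{goal},\emptyset)$ is derivable with the program $\mathcal P_{\mathcal Q(\bar c)}$.

> **Algorithm 1** (JoinQA)
>
> **Inputs:** A program $\mathcal P$ and a CQ $\mathcal Q$. **Output:** $\mathit{ans}(\mathcal Q,\mathcal P)$.
>
> Alternate the computation steps of the following two runs, and stop when one of them returns.
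>
> **Run A:** Find the first $\ell=0,1,2,\dots$ for which $\mathsf{Test}(\mathit{Const},\ell)$ passes. Return $\mathsf{Eval}(\mathit{Const},\ell)$.
>
> **Run B:** Set $K:=\mathit{Const}$. While $\mathsf{Test}(K,w)$ fails, choose a member $u$ of the returned chain that is not an argument of the root of the returned derivation, and add all subterms of $u$ to $K$. Return $\mathsf{Eval}(K,w)$.

**Theorem 1.** *For every program $\mathcal P$ and CQ $\mathcal Q$, if JoinQA halts then it returns $\mathit{ans}(\mathcal Q,\mathcal P)$. It halts whenever $\mathcal P\in\mathit{FJH}$, and in particular whenever $\mathcal P\in\mathit{GSCh}$.*

The test works because of (5). A smallest coherent derivation of height above $\ell$ has height at most $k\ell+v$, so the abstract chase can still detect it. Run A suffices for termination. Run B is faster when few nulls are lost but they are deeply nested.

**Theorem 2.** *Fix the schema, $\mathcal P^r$ and $\mathcal Q$.*

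*(a) For each fixed $\ell$, JoinQA takes time polynomial in $|D|$ on the databases with $\mathit{jh}(\mathcal P)\le\ell$.*

*(b) If $\mathcal P\in\mathit{SCh}(\mathcal S)$, JoinQA takes time polynomial in $|D|+N$, where $N$ is the number of values at the positions of $\mathcal S(\mathcal P)$ in $O(\mathcal P)$. The polynomial does not depend on $\mathcal S$, which need not be computable.*

Part (b) recovers [1, Proposition 2] without access to $\mathcal S$. Part (a) and Propositions 3–5 give tractability with no assumption on the number of values.

**Corollary 1.** *JoinQA is polynomial in data, over all databases, if $\mathcal P^r$ is cycle-sticky or if $(\mathcal P^r,D^*)\in\mathit{FJH}$. The latter holds in particular if $(\mathcal P^r,D^*)\in\mathit{GSCh}$.*

## 7 Query Answering Modulo Finite Treewidth

When the exempt set is infinite, it cannot be built one null at a time. Instead, we ask whether some base of finite treewidth passes all the tests. This question can be expressed in monadic second-order logic (MSO).

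**Theorem 3.** *There is an algorithm that takes a program $\mathcal P$ and a CQ $\mathcal Q$, returns $\mathit{ans}(\mathcal Q,\mathcal P)$ whenever it halts, and halts for all $\mathcal P\in\mathit{TSCh}$.*

We use the following consequence of Courcelle's theorem [10]; see also [11, Section 4].

> **Fact.** The MSO sentences over finite relational signatures that have a countable model of finite treewidth are recursively enumerable.

The structure whose existence we test is only the base. The whole chase may have infinite treewidth, as in Example 3.

All three conditions that define *TSCh* are needed.

**Proposition 6.** *If any one of conditions 1–3 in Definition 3 is omitted, QA on the resulting class is undecidable. Without condition 3, this holds even when $G_K$ is a path and $h_K(\delta)\le1$ for all $\delta$.*

## 8 Conclusion and Future Research

QA over *GSCh* needs neither a selection function nor an oracle. It remains decidable when infinitely many nulls violate stickiness, provided that the join height is finite, or that the lost nulls and their subterms have finite treewidth.

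We leave open the complexity of QA for sticky-guarded programs, and whether Proposition 3(b) can be replaced by a decidability result that assumes finite treewidth only for the lost nulls themselves. Our conditions also constrain all derivations. We do not know what happens if each atom is only required to have one suitable derivation.

## A Proofs

**Proof of Proposition 1:** It is undecidable whether $O(\mathcal P)$ is finite [9,6]. Given $\mathcal P$, form $\mathcal P'$ by adding a fact $\mathit{dom}(c)$ and the rules

$$p(X_1,\dots,X_r)\to\mathit{dom}(X_i),\qquad \mathit{dom}(X)\to\mathit{dom}'(X),\qquad \mathit{dom}(X),\mathit{dom}'(X)\to\mathit{done},$$

for all predicates $p$ of $\mathcal P$ and all $i$. The predicates $\mathit{dom}$, $\mathit{dom}'$ and $\mathit{done}$ are new.

Suppose $\mathit{SCh}(\mathcal S)=\mathit{GSCh}$. If $O(\mathcal P)$ is finite, then so is $O(\mathcal P')$, and $\mathcal P'\in\mathit{SCh}(\mathcal S)$. The last rule is applied and drops its join value, so $\mathcal S(\mathcal P')$ contains $\mathit{dom}[1]$ or $\mathit{dom}'[1]$. If $O(\mathcal P)$ is infinite, both positions are infinite, and $\mathcal S(\mathcal P')$ contains neither. Thus a computable $\mathcal S$ would decide finiteness. ■

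**Proof of Proposition 2:** Let $V$ be the set of terms that are arguments at positions of $\mathcal S(\mathcal P)$ in $\mathit{ch}(\mathcal P)$.

*Step 1: $|V|\le N$.* An *embedding* is a map $\iota$ from the terms of $\mathit{ch}(\mathcal P)$ to the values of $O(\mathcal P)$ that fixes constants and satisfies the following. For every $b_\tau(\bar r)\in\mathit{ch}(\mathcal P)$, some *selected* step of $O(\mathcal P)$ applies $\tau$ with frontier values $\iota(\bar r)$ and invents $\iota(f_Z(\bar r))$ for each existential variable $Z$ of $\tau$.

A null of $O(\mathcal P)$ determines its step and its variable, so $\iota$ is injective by induction on terms. By induction on derivations, $\iota$ maps the atoms over original predicates into $O(\mathcal P)$.

To construct an embedding, process the $b$-atoms by increasing stage. When $b_\tau(\bar r)$ is reached, take an assignment $\theta$ that produces it from atoms of smaller stage. The part of $\iota$ already defined maps $\theta(\mathit{body}(\tau))$ into $O(\mathcal P)$, so we can select the step $(\tau,\iota\theta)$. Hence embeddings exist, and $|V|\le N$.

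In this construction we may instead select any step of $\tau$ with frontier values $\iota(\bar r)$. This yields:

> (†) Let $\iota$ be an embedding, let $b_\sigma(\bar t)\in\mathit{ch}(\mathcal P)$, and let $\varepsilon$ be a step of $\sigma$ with frontier values $\iota(\bar t)$. Then some embedding agrees with $\iota$ on $\bar t$ and selects $\varepsilon$ for $b_\sigma(\bar t)$.

Indeed, keep the selections of $\iota$ for the $b$-atoms that create subterms of $\bar t$. The atom $b_\sigma(\bar t)$ is not among them. Select $\varepsilon$ for it, and treat the remaining $b$-atoms as before.

*Step 2: $L(\mathcal P)\subseteq V$.* Let a null $u\notin V$ be the value of a join variable at a node of a derivation. This variable has no body occurrence at a position of $\mathcal S(\mathcal P)$. The path from the node to the root corresponds to applications $(\sigma_0,\theta_0),\dots,(\sigma_q,\theta_q)$ of original rules, the head of each being a body atom of the next. The path may stop at the $b$-atom of the last application.

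Start with any embedding $\iota_0$, and let $\varepsilon_j$ be the step $(\sigma_j,\iota_j\theta_j)$. If $\sigma_j$ has no existential variable, put $\iota_{j+1}=\iota_j$. Otherwise obtain $\iota_{j+1}$ from (†) with $\varepsilon_j$. The atom produced by $\varepsilon_j$ is then a body atom of $\varepsilon_{j+1}$. Since $\mathcal P\in\mathit{SCh}(\mathcal S)$, the null $x=\iota_0(u)$ appears in every atom produced by these steps.

Suppose $\iota_j(u)=x$. The null $x$ occurs in both the body and the head of $\varepsilon_j$, so it is a frontier value of that step. By injectivity, $u$ is a frontier value of $\theta_j$, and therefore $\iota_{j+1}(u)=x$. By induction, $u$ is a frontier value of every $\theta_j$, so it is an argument of the root. Thus $u$ is not lost.

*Step 3: counting subterms.* Fix $y\in V$, an atom $B$ that has $y$ at a position of $\mathcal S(\mathcal P)$, and a coherent derivation $\delta$ of $B$. Let $F$ consist of $\mathit{Const}$, $V$ and the arguments of $B$. By Step 2, $J(\delta)\subseteq F$.

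The *shape* of a null $f(\bar t)$ is obtained by replacing its arguments outside $F$ by $*$. There are at most $e(|F|+1)^w$ shapes. Let $s=f(\bar t)$ be a null at address $\alpha$ in the term tree of $y$, created by $b_\sigma(\bar t)$. Let $s'=f(\bar t')$ be any null of $\mathit{ch}(\mathcal P)$ with the same shape. We claim that some $y'\in V$ has $s'$ at address $\alpha$.

Going upwards in $\delta$, we assign to each atom $A$ an atom $A'\in\mathit{ch}(\mathcal P)$ with the same predicate:

- if $A$ is a leaf, or a $b$-atom that creates a proper subterm of $s$, let $A'=A$;
- if $A=b_\sigma(\bar t)$, let $A'=b_\sigma(\bar t')$;
- otherwise, apply the rule used at $A$ to the primed premises.

By coherence, $A'$ depends only on $A$. Define $g$ to fix constants, and put $g(f_Z(\bar r))=f_Z(\bar r')$ when $b_\tau(\bar r)'=b_\tau(\bar r')$ for the rule $\tau$ of $Z$. Then $g$ fixes the proper subterms of $s$, and $g(s)=s'$. We check simultaneously that corresponding arguments $u$ of $A$ and $u'$ of $A'$ satisfy:

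(i) if $u\in F$, then $u'=g(u)$;

(ii) if $u$ has $s$ at some address, then $u'$ has $s'$ at that address.

In the first two cases every argument is a constant or a proper subterm of $s$, so (ii) is vacuous. Property (i) holds because $g$ fixes these terms and $s,s'$ have the same shape.

For a Datalog rule, all join values and constants lie in $F$. By (i), the rule is therefore applicable to the primed premises, and its head inherits both properties.

For a generating rule, frontier arguments inherit both properties, and a created null $u$ becomes $g(u)$. If $u=s$, then (ii) holds since $g(s)=s'$. Otherwise every occurrence of $s$ in $u$ lies within an argument, and (ii) follows from the premise.

Applying (ii) to $B$ proves the claim. Different nulls $s'$ give different terms $y'$, so at most $|V|$ nulls have the shape of $s$. Hence $y$ has at most $eN(c+N+w+1)^w$ null subterms. Summing over $y\in V$ and adding the constants gives the bound. ■

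**Proof of Proposition 3:** If $\mathcal P\in\mathit{GSCh}$, then $L(\mathcal P)$ is finite by Proposition 2, and $\mathit{jh}(\mathcal P)\le|L(\mathcal P)|+w$. If $\mathcal P\in\mathit{FJH}$, take $K=\mathit{Const}$. The graph $G_K$ is finite and the breadth is at most $2^{|K|}$. Strictness follows from Examples 1–3 and Proposition 5, whose proof uses only part (b).

For (b), every derivation has at most $w$ join values outside $K$, so its height and breadth are at most $w$. Finite treewidth passes to induced subgraphs and survives the addition of isolated vertices, which gives the last assertion. ■

**Proof of Proposition 4:** Replace every constant that does not occur in $\mathcal P^r$ by the new constant of $D^*$. This maps derivations over $D$ to derivations over $D^*$, and null join values to null join values. It preserves $<$, so it preserves chains and their lengths. ■

**Proof of Proposition 5:** We use three observations.

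(i) By induction on derivations, a null invented for $Z$ is an argument of an original predicate only at positions of $T(Z)$. Thus $Z$ attacks every variable of an original rule that takes this null as its value.

(ii) If $u<u'$ are nulls of the chase, the existential dependency graph has a nonempty path from the variable of $u$ to that of $u'$. This follows from (i), since the arguments of a null are frontier values.

(iii) Every lost null is invented for a risky variable. To see this, suppose an unmarked variable takes a null $u$. Then $u$ enters the head at a position where no body has a marked variable. The next rule application therefore also assigns $u$ to an unmarked variable, and $u$ persists to the root. So a lost null is the value of a marked join variable, and (i) applies.

In a cycle-sticky program, (ii) and (iii) imply that a chain contains at most one lost null for each existential variable. A chain in $J(\delta)$ has at most $w$ other members. Hence $\mathit{jh}(\mathcal P)\le e+w$.

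For a sticky-guarded program, let $K$ consist of the constants and the nulls of the chase invented for variables in $E$. By (ii), $K$ is closed. By (iii), it contains $L(\mathcal P)$. In view of Proposition 3(b), it suffices to show that $G_K$ has finite treewidth.

Let $K_0$ consist of the constants and the nulls invented for variables in $E\setminus E_\infty$. By (ii), no Skolem symbol repeats along a branch of such a null, so $K_0$ is finite.

Form a tree with a root, whose bag is $K_0$, and one node for each atom $A$ of the chase over an original predicate. The bag of $A$ is $K_0$ together with the arguments of $A$ that lie in $K$. Attach the atoms of $D$ to the root. For any other $A$, fix an application of an original rule that produces it from atoms of smaller stage. Its parent is the image of the body atom required by Definition 4.

Let $u\in K\setminus K_0$ be an argument of $A$ but not of its parent. By (i) and the choice of the parent, $u$ is not a frontier value of that application. So $A$ is the unique head atom in which $u$ is created. The nodes containing $u$ thus have a unique topmost member, and are connected. Since $b$-atoms contribute no further edges, this is a tree decomposition of $G_K$ with bags of size at most $|K_0|+w$. ■

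**Proof of Lemma 1:** For an atom $B$ of $\delta$, let $\delta_B$ be its subtree, which is unique by coherence. Put $U(B)=\{i:u_i\in J(\delta_B)\}$. For a term $u$, let $\kappa(u)$ be the largest $i$ such that $u_i$ is a subterm of $u$, or $0$ if there is none. On the terms of $\delta$ and their subterms, define

$$a(u)=\begin{cases}
u^M&\text{if $u$ is inner},\\
*_{\kappa(u)}&\text{if $u$ is outer and }u\notin J(\delta),\\
f_{U(b_\sigma(\bar t))}(a(\bar t))&\text{if $u=f(\bar t)\in J(\delta)$ is outer and created by }b_\sigma(\bar t).
\end{cases}$$

The last expression is a name. Its arguments in $M$ form the profile of $u$, so they lie in $W$. It is not excluded, because $u$ is outer. Its depth is at most $n$, because nested names come from a chain of outer join values. Put $z_i=a(u_i)$, which has the profile of $u_i$.

We first show by induction on $u$:

$$\text{if }\kappa(u)=i>0,\text{ then }a(u)\text{ shows }i.\tag{6}$$

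Such a term is outer. The claim is immediate if $u\notin J(\delta)$ or $u=u_i$. Otherwise $a(u)$ is a name, and some argument $t$ of $u$ has $\kappa(t)=i$. By induction, $a(t)$ shows $i$, and so does $a(u)$.

Next we show, by induction on $\delta$, that $(a(B),U(B))$ is derivable for each atom $B$ of $\delta$. Leaves are covered by (R1).

At a Datalog step, compose the assignment with $a$. No join variable receives a wildcard. Each $i\in U(B)$ comes from a premise or from a join on $u_i$ at this step. So (R2) applies.

A generating step has no join variables, so $U(B)=U(b_\sigma(\bar t))$. Consider a created null $u=f(\bar t)$. If $u$ is inner, then $a(u)=f^M(a(\bar t))$. If $u$ is outer, the second alternative of (R3) applies. For $u\in J(\delta)$, the symbol $a(u)$ is the name offered there. For $u\notin J(\delta)$, the term $u$ is none of the $u_i$. Hence $\kappa(u)$ is $0$ or equals some $\kappa(t_j)$, and (6) shows that $*_{\kappa(u)}$ is offered.

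At the root, $U(B)=[m]$. Finally, if $u_1<\dots<u_m$, then $u_{i+1}$ has an argument $t$ with $\kappa(t)=i$. By (6), the marks are nested. ■

**Proof of Lemma 2:** List the derivable items without repetition, so that each follows from earlier ones by one rule. Along this list we assign one derivation to each item, and build a partial map $\rho$ from names to terms. A term $t$ *matches*:

- an element $s\in K$, if $t=s$;
- a name $s$, if $\rho(s)$ is defined and $t=\rho(s)$;
- $*_0$, if $t\notin K$;
- $*_i$ with $i>0$, if $t\notin K$ and $\rho(z_i)$ is defined and is a subterm of $t$.

We maintain three invariants.

(a) The derivation assigned to $(p(\bar s),U)$ has a root $p(\bar t)$ with $\bar t$ matching $\bar s$.

(b) For each $i\in U$, $\rho(z_i)$ is defined and is a join value of that derivation.

(c) If $\rho(f_U(\bar s))$ is defined, it is a term $f(\bar t)\notin K$ with $\bar t$ matching $\bar s$.

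The map $\rho$ is only ever extended, so matches persist. Induction on symbols, using (c), gives:

$$\text{if $t$ matches $s$ and $s$ shows $i$, then $\rho(z_i)$ is defined and is a subterm of $t$.}\tag{7}$$

For (R1), use a one-node derivation.

For (R2), take the derivations assigned to the premises. Each join variable and each constant corresponds to a symbol that is matched by only one term. Every other variable occurs once in the body. The rule therefore applies to the roots of these derivations, and the resulting head matches $\theta H$. If $\theta X=z_i$ for a join variable $X$, then $\rho(z_i)$ is joined at this step. This proves (a) and (b).

For (R3), let $b_\sigma(\bar t)$ be the root of the derivation assigned to the premise $(b_\sigma(\bar s),U)$, and apply the generating rule. Invariant (b) is inherited. If $f^K(\bar s)$ is defined, then $\bar t=\bar s$ and $f(\bar t)=f^K(\bar s)$.

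Otherwise $f(\bar t)\notin K$. Indeed, either some $s_j\notin K$, in which case $t_j\notin K$ and $K$ is closed under subterms, or $\bar t=\bar s$ and $f(\bar s)\notin K$. Thus $f(\bar t)$ matches $*_0$. By (7), it also matches every $*_i$ offered by (R3). If the chosen symbol is $f_U(\bar s)$, put $\rho(f_U(\bar s))=f(\bar t)$. This cannot conflict with an earlier definition, because the name determines the premise item and hence $\bar t$. So (a) and (c) hold.

If $U=[m]$, put $u_i=\rho(z_i)$. By (b) and (c), these are outer join values with the profiles of the marks. If the marks are nested, (c) and (7) show that $u_i$ is a subterm of an argument of $u_{i+1}$. ■

**Proof of Theorem 1:** If $\mathsf{Test}(K,\ell)$ fails, Lemma 2 supplies a derivation with a chain of $\ell+1$ outer join values. In Run B, one of these $w+1$ nulls is not an argument of the root. So the required $u$ exists, it is a lost null outside $K$, and the enlarged set is closed.

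Suppose that $\mathsf{Test}(K,\ell)$ passes. We claim that all coherent derivations have height at most $\ell$. Otherwise take a smallest coherent $\delta$ with $h_K(\delta)>\ell$. Its immediate subtrees are coherent and have height at most $\ell$. By (5), $h_K(\delta)\le k\ell+v$. Lemma 1, applied to a chain of length $\ell+1$, shows that the test fails, a contradiction.

Now let $\bar c$ be an answer. Then *goal* has a coherent derivation in $\mathcal P_{\mathcal Q(\bar c)}$. Its immediate subtrees are coherent derivations in $\mathcal P$, so by (5) its height is at most $k_{\mathcal Q}\ell+v_{\mathcal Q}$. By Lemma 1 with $m=0$, $\mathsf{Eval}(K,\ell)$ returns $\bar c$. Conversely, by Lemma 2, it returns only answers.

Finally, $\mathsf{Test}(\mathit{Const},\ell)$ cannot fail when $\ell\ge\mathit{jh}(\mathcal P)$. Hence Run A halts on *FJH*, which contains *GSCh* by Proposition 3. ■

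**Proof of Theorem 2:** For fixed schema, $\mathcal P^r$, $\mathcal Q$ and $\ell$, names have bounded size. The numbers of symbols, items, instances of (R2) and (R3), sequences of marks, and candidate answers are therefore polynomial in $|K|$.

Store terms and derivations as directed acyclic graphs, with equal terms shared. The construction in Lemma 2 then adds a bounded number of nodes for each item. So $\mathsf{Test}$ and $\mathsf{Eval}$ take time polynomial in $|D|+|K|$.

For (a), Run A makes at most $\ell+1$ tests, all with $K=\mathit{Const}$.

For (b), every failed test in Run B adds a new lost null to $K$, and $K\subseteq\mathit{Const}\cup\mathit{sub}(L(\mathcal P))$ throughout. By Proposition 2, there are at most $N+1$ tests, and $|K|$ is polynomial in $|D|+N$. Alternating the two runs preserves polynomial time. ■

**Proof of Theorem 3:** We may assume that $\mathcal Q$ is Boolean. By (5), $\mathcal P\in\mathit{TSCh}$ implies $\mathcal P_{\mathcal Q}\in\mathit{TSCh}$. We therefore let $\mathcal P$ include the query rule, adjust $k$ and $v$, and decide whether $\mathit{goal}\in\mathit{ch}(\mathcal P)$.

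A *$t$-frame* is a base $M$ with total functions $d_0,\dots,d_t:M\to M$. We regard it as a relational structure by taking the graphs of its functions. An item is *local* if, for some $x\in M$, all its arguments in $M$ lie in $\{d_0(x),\dots,d_t(x)\}$.

A frame *certifies* $\ell$ if the following hold for $n=k\ell+v$ and every $W\subseteq M$ with $|W|\le wn$.

(C1) For $m=0$, some set of local items is closed under (R1)–(R3) and omits $(\mathit{goal},\emptyset)$.

(C2) For $m=\ell+1$, and for every sequence of marks that is nested or has pairwise different profiles, some set of local items is closed under (R1)–(R3) and contains no item with second component $[m]$.

*Claim 1: If some frame certifies some $\ell$, then $\mathit{goal}\notin\mathit{ch}(\mathcal P)$.*

Suppose a coherent derivation has height or breadth above $\ell$ relative to $M$, and take a smallest one. By (5), both its measures are at most $n$. The union $W$ of the profiles of its outer join values thus has at most $wn$ elements. Choose $\ell+1$ outer join values that form a chain or have different profiles. By Lemma 1, an item forbidden by (C2) is derivable. It belongs to every set closed under the rules, a contradiction.

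So all coherent derivations have height and breadth at most $\ell\le n$. If one of them derived *goal*, Lemma 1 with $m=0$ would contradict (C1).

*Claim 2: If $\mathcal P\in\mathit{TSCh}$ and $\mathit{goal}\notin\mathit{ch}(\mathcal P)$, then some frame of finite treewidth certifies some $\ell$.*

Take $K$ as in Definition 3, and let $\ell$ bound both height and breadth. Take a rooted tree decomposition of $G_K$ with bags of size at most $t+1$. For $x\in K$, let $\mathit{top}(x)$ be the node nearest to the root whose bag contains $x$. Let $d_0(x),\dots,d_t(x)$ list that bag, with repetitions if necessary.

Every finite clique of $G_K$ lies in some bag. If $f(\bar t)\in K$, then $\bar t$ and $f(\bar t)$ are arguments of the head atom in which $f(\bar t)$ is created, so they form a clique. Also, $x$ and $d_j(x)$ share a bag. Hence the same tree is a decomposition of the frame.

Consider a nonempty clique contained in the bag of a node $\nu$. The tops of its members lie on the path from $\nu$ to the root. By connectedness, the lowest of them, say $\mathit{top}(x)$, contains the whole clique. So the clique lies in $\{d_0(x),\dots,d_t(x)\}$.

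For any $W$ and any marks, take the set of all derivable items. By Lemma 2, the arguments in $K$ of such an item are arguments of one atom of the chase. They form a clique, so the item is local. Again by Lemma 2, a forbidden item would give a derivation of *goal*, or a derivation of height or breadth above $\ell$. Hence (C1) and (C2) hold.

*Claim 3: From $\mathcal P$, $t$ and $\ell$ one can compute an MSO sentence $\varphi_{t,\ell}$ whose countable models are the $t$-frames that certify $\ell$.*

Being a frame is a first-order property. The set $W$ is given by at most $wn$ pairwise distinct first-order variables. Each name is then denoted by exactly one expression over these variables, taken from a finite computable list. Whether an expression denotes a name is a first-order condition. Quantification over marks becomes a finite conjunction, guarded by these conditions. The relation "shows", nestedness and equality of profiles can all be read off the expressions.

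A *template* consists of a predicate, a set $U\subseteq[m]$ and, for each argument, a wildcard, an expression or an index $j\in\{0,\dots,t\}$. A template and an element $x$ *describe* the item obtained by replacing each index $j$ by $d_j(x)$. The items described in this way are exactly the local ones.

There are finitely many templates $\tau$, so a set of local items is given by finitely many set variables $X_\tau$. Membership of an item, whose arguments in $M$ are given by first-order variables, is expressed by saying that some $\tau$ and some $x\in X_\tau$ describe it.

Finally, split (R1)–(R3) into finitely many cases. A case fixes the sets $U$, and specifies for each rule variable and each created term whether it receives a particular wildcard, a particular name, or an element of $M$. Each case is a first-order implication between membership statements. The absence of forbidden items is first-order as well. This proves Claim 3.

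The algorithm runs two searches in parallel. The first enumerates $\mathit{ch}(\mathcal P)$ and answers *yes* if *goal* appears. The second uses the Fact of Section 7 to search for $t$ and $\ell$ such that $\varphi_{t,\ell}$ has a countable model of finite treewidth, and answers *no* if it finds them. Claim 1 gives correctness on all inputs. Claim 2 gives termination on *TSCh*. ■

**Proof of Proposition 6:** Without condition 1, every program qualifies, by taking for $K$ all constants and all nulls of its chase. Without condition 2, every program qualifies with $K=\mathit{Const}$. It therefore suffices to prove the last assertion.

We reduce from the halting problem for two-counter machines started with empty counters [17]. Let $D=\{r(a,b),\mathit{first}(a)\}$, and take the rules

$$\begin{aligned}
r(X,Y)&\to\exists Z\ r(Y,Z), & s(X,W),r(X,Y),s(Y,W')&\to\mathit{next}(W,W'),\\
r(X,Y)&\to\exists W\ s(X,W), & \mathit{first}(X),s(X,W)&\to\mathit{zero}(W).
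\end{aligned}$$

The nulls $f_W(x)$ form a copy of the natural numbers under *zero* and *next*. Use a binary predicate for each state of the machine, and start with $\mathit{zero}(W)\to q_0(W,W)$. An increment, a successful zero test and a decrement of the first counter are expressed by

$$\begin{aligned}
q(W_1,W_2),\mathit{next}(W_1,W')&\to q'(W',W_2),\\
q(W_1,W_2),\mathit{zero}(W_1)&\to q'(W_1,W_2),\\
q(W_1,W_2),\mathit{next}(W',W_1)&\to q'(W',W_2).
\end{aligned}$$

The second counter is treated symmetrically. The machine halts iff $\exists X\exists Y\,q_{\mathit{halt}}(X,Y)$ is entailed.

Let $K=\{a,b,f_Z(b),f_Z(f_Z(b)),\dots\}$. Then $G_K$ is a path. The outer terms of the chase are the nulls $f_W(x)$ with $x\in K$, and none is a subterm of another. Thus $h_K(\delta)\le1$ for every derivation. ■

## B Discussion

### B.1 Connection with Other Decidable Classes

Stickiness has been combined with tree-likeness before. Tame rule sets [12] restrict how sticky rules may feed guard atoms. Feller et al. [11] place a first-order rewritable rule set on top of one of finite partitionwidth, using a stratification. Dyadic [13] and triangularly-guarded [14] rule sets are further syntactic extensions of known classes. Our sticky-guarded condition borrows from the glut-guarded rules of [7] the idea of guarding only those variables that may receive infinitely many nulls.

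These are all conditions on rule sets. Membership in *TSCh*, like membership in *GSCh*, also depends on the database, and it requires no partition of the rules. We do not claim that *TSCh* contains the classes of [11–14] or the shy programs of [8].

### B.2 Connection with the Resumption Algorithm

The algorithm of [1,2] freezes the nulls that reach selected positions and resumes the chase a number of times fixed by the query. Its completeness rests on the assumption that the right positions were selected. In JoinQA, the set $K$ plays the role of the frozen values, and the depth of names plays that of the number of resumptions. The procedure $\mathsf{Test}$ checks that they suffice, and this check is what makes the selection function unnecessary.
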